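\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\MM}{\mathbb M}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title[Extreme conditional risk without uniform first-stage rates]{Extreme Conditional Risk Estimation from Curves without Uniform First-Stage Rates}
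\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study extreme conditional Value-at-Risk (VaR) and Expected Shortfall (ES) in a location--scale model with a functional covariate. Existing limit theorems for estimators based on the $k$ largest residuals need the location and scale operators to be estimated uniformly with error $o(k^{-1/2})$. For Brownian-type curves this forces $k=o(\log n)$. We remove the requirement by computing each residual from past data and then standardizing the residuals a second time. The global first-stage error then enters only through its mean square. The Hill estimator is asymptotically equivalent to its oracle version over a polynomial range of $k$, for all bounded measurable operators and with no mixing, small ball or entropy condition. For the conditional VaR and ES we obtain a single Gaussian limit that holds whether the tail error or the local volatility error dominates. No moment of the innovations is needed for the VaR. Finally, we give a condition that is necessary and sufficient for the oracle limit to be attainable uniformly over a H\"older class, and our estimator attains it whenever any estimator does.
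\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Capital requirements are based on VaR and ES at levels where observations are scarce or absent. Since McNeil and Frey \cite{MF}, the usual way to condition these measures on the state of the market has been to fit a model
\begin{equation}\label{model}
Y_t=m(X_t)+\sigma(X_t)\,\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
and to apply the estimators of Hill \cite{Hill} and Weissman \cite{W} to the $k$ largest residuals.

Chaouch and Bouchentouf \cite{CB} take $X_t$ to be the intraday return curve of the previous day. Let $T$ be the conditional VaR or ES at a curve $x$ and a level $\tau_n\to1$, and put
\[
D_n=\frac{k}{n(1-\tau_n)},\qquad v_n=\frac{\sqrt k}{\log D_n}.
\]
Their main result \cite[Theorem 4.6]{CB} is the limit
\begin{equation}\label{oracle}
v_n\Bigl(\frac{\widehat T}{T}-1\Bigr)\dto\mathcal N\Bigl(\frac{\lambda}{1-\rho},\gamma^2\Bigr),
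\end{equation}
where $\gamma<1/2$ is the tail index and $\lambda,\rho$ describe the second-order behavior of the tail. We call \eqref{oracle} the \emph{oracle limit}, since it is the one obtained when $m$ and $\sigma$ are known. Besides ergodicity, entropy and moment assumptions, the theorem requires
\begin{equation}\label{old}
\sqrt k\,h^{\beta}\to0,\qquad \frac{k\log n}{n\phi(h)}\to0.
\end{equation}
Here $h$ is the bandwidth, $\beta$ the H\"older exponent of the operators and $\phi$ the small ball probability. For curves, \eqref{old} is severe. If $\phi$ decays as it does for Brownian motion, only $k=o(\log n)$ order statistics may be used, and only levels $1-\tau_n=n^{-1+o(1)}$ can be reached.

Two lines of earlier work bear on this problem. The first concerns nonparametric residuals. Girard, Stupfler and Usseglio-Carleve \cite{GSU} give a general theory under the condition
\begin{equation}\label{gsu}
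\sqrt k\,\max_{t\le n}\frac{|\widehat\varepsilon_t-\varepsilon_t|}{1+|\varepsilon_t|}\overset{\PP}{\longrightarrow}0,
\end{equation}
which \eqref{old} is designed to verify. Martins-Filho, Yao and Torero \cite{MYT}, for mixing vector covariates, and Ahmad et al.\ \cite{ADDGU}, for a fixed design, likewise keep $\sqrt k$ below the uniform nonparametric rate. Methods that use only the exceedances near $x$ \cite{GG,DSU,BDV} need no residuals and cover wider models, but their accuracy is limited by the number of those exceedances.

The second line shows that the Hill estimator tolerates a varying scale. Einmahl, de Haan and Zhou \cite{EHZ} prove this for deterministic scales; see \cite{EH,DHS} for stronger heterogeneity. Kulik and Soulier \cite{KS} and Bilayi-Biakana, Ivanoff and Kulik \cite{BIK} prove it for stationary stochastic volatility, by splitting the tail empirical process into a martingale and its compensator. We borrow this decomposition.

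Our starting point is that, when residuals are computed from the past only, as in prequential statistics \cite{Dawid}, the error of the volatility estimator is itself such a varying scale. It leaves the tail index unchanged. It does move the threshold, and the location error does bias the Hill estimator. A second standardization of the residuals cancels both effects to first order, much as orthogonal scores do in \cite{DML}. The estimator is therefore a modification of that of \cite{CB}. Remark~\ref{rem:insample} shows that some modification is needed.

The paper makes three contributions. First, let $\delta_n$ be the root mean square error of the first stage and $\Q$ the tail quantile function of the innovations. We prove that the Hill estimator differs from its oracle version by
\[
\oP(k^{-1/2})+\OP\bigl(\delta_n^2/\Q(n/k)\bigr).
\]
Thus \eqref{gsu} is replaced by $\sqrt k\,\delta_n^2/\Q(n/k)\to0$. For $k=\mathcal O(n^{2\gamma/(1+2\gamma)})$ consistency is enough, and we construct a first stage that is consistent for all bounded measurable operators.

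Second, our main result, Theorem~\ref{thm:main}, gives a Gaussian limit for $\widehat T/T-1$ with variance
\[
\gamma^2/v_n^2+V/\ell,
\]
where $\ell$ is the number of curves used near $x$ and $V$ is an explicit constant. No relation between $v_n$ and $\ell$ is imposed, the covariates need not be stationary, and every $\gamma>0$ is allowed ($\gamma<1$ for the ES). The limit \eqref{oracle} under \eqref{old} is a special case.

Third, for independent covariates and under regularity conditions that cover both vectors and Brownian curves, \eqref{oracle} is attainable uniformly over a H\"older class if and only if, for some bandwidth sequence,
\begin{equation}\label{new}
v_nh^\beta\to0,\qquad \frac{v_n^2}{n\phi(h)}\to0,
\end{equation}
with $\phi$ evaluated at $x$ only. Unlike \eqref{old}, this restricts $v_n$ and not $k$. For Brownian curves, our results cover polynomially large $k$ and levels as extreme as $1-\tau_n=\exp(-n^a)$ for small $a>0$.

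\subsection*{Layout of the paper}
Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimators. Section~\ref{sec:main} states the results, and Section~\ref{sec:tuning} works out the admissible tuning parameters in two examples. Section~\ref{sec:concl} concludes. All proofs are in the two appendices.

\subsection*{Notation}
We write $\HH=\R\times(0,\infty)$ and $\theta_0=(0,1)$. A real number $z$ is identified with $(z,0)\in\R^2$, and $|\cdot|$ is the Euclidean or operator norm. A bar over a sequence denotes its average, and $\kappa=1/\gamma$. The constant $C$ may change from line to line. For a random $R_n\ge0$, $\OP(R_n)$ stands for $R_n$ times a tight sequence.

\section{Functional location--scale model with heavy-tailed innovations}\label{sec:model}

\subsection{The model}
The covariate takes values in a separable semi-metric space $(\mathcal E,d)$; that is, $d$ is a metric except that distinct points may be at distance zero. Open balls are denoted by $B(x,h)$.

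\begin{assumption}[Model]\label{A1}
Equation \eqref{model} holds. There is a filtration $(\F_t)$ such that $X_t$ is $\F_{t-1}$-measurable, while $\varepsilon_t$ is $\F_t$-measurable, independent of $\F_{t-1}$ and has law $F$. The map $\vartheta=(m,\sigma)$ is Borel, with values in a compact rectangle $\K\subset\HH$ that need not be known.
\end{assumption}

Unless stated otherwise, everything except $F$ and $\K$ may depend on $n$.

We identify $m$ and $\sigma$ without moments. Fix $c\in(0,1)$ larger than the mass of every atom of $F$; any $c$ will do if $F$ is continuous. For a law $P$ on $\R$, let $\Theta(P)$ minimize the convex function
\begin{equation}\label{Psi}
\Psi_P(\theta)=\int\bigl(|\theta-z|-|z|\bigr)P(dz)-cs,\qquad \theta=(\mu,s)\in\R\times[0,\infty).
\end{equation}
This is a joint location--scale functional of Huber's type \cite{Huber,Sun}, and also a geometric quantile \cite{Chaudhuri} of $P$ viewed in the plane. For a sample, $\Theta$ is applied to the empirical law. We then take the minimizer of least norm, and replace it by $\theta_0$ if its second coordinate is zero.

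By Lemma~\ref{L1}, $\Theta(F)$ is unique, lies in $\HH$ and is affine equivariant. After an affine change of $\varepsilon$ we may and do assume that $\Theta(F)=\theta_0$. Define
\begin{equation}\label{score}
\begin{gathered}
g(\theta,z)=\frac{\theta-z}{|\theta-z|}-(0,c),\qquad H=\E\,\nabla_\theta g(\theta_0,\varepsilon),\\
\psi=(\psi_1,\psi_2)=-H^{-1}g(\theta_0,\cdot),\qquad V=\E\,\psi_2(\varepsilon)^2.
\end{gathered}
\end{equation}
The function $\psi$ is bounded and $\E\psi(\varepsilon)=0$.

A second-order tail condition depends on how the innovation is centered. We allow two centerings.

\begin{assumption}[Tail]\label{A2}
Either (R) $\nu=0$, or (M) $\E\varepsilon^2<\infty$ and $\nu=\E\varepsilon$. Let $S$ be the survival function of $\eta=\varepsilon-\nu$ and $\Q(z)=\inf\{y:S(y)\le1/z\}$. There are $\gamma>0$, $\rho<0$ and a function $A$ of constant sign, tending to zero, such that
\[
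\lim_{z\to\infty}\frac1{A(z)}\Bigl\{\frac{\Q(zw)}{\Q(z)}-w^\gamma\Bigr\}=w^\gamma\,\frac{w^\rho-1}{\rho},\qquad w>0.
\]
The integers $k=k_n$ satisfy $k\to\infty$, $k/n\to0$ and $\sqrt k\,A(n/k)\to\lambda\in\R$.
\end{assumption}

\begin{rem}
Case (M) contains the innovation laws of \cite{CB}. Their innovation is a constant multiple of $\eta$, so $\gamma$, $\rho$, $A$ and the oracle Hill estimator are the same. Our $m$ and $\sigma$ are fixed linear combinations of their mean and volatility operators.
\end{rem}

\subsection{Extreme conditional risk measures}
The conditional VaR at level $\tau$ and, for $\gamma<1$, the conditional ES are
\[
\mu_\tau(x)=m(x)+\sigma(x)\Bigl\{\nu+\Q\Bigl(\frac1{1-\tau}\Bigr)\Bigr\},\qquad
\mathrm{CES}_\tau(x)=\frac1{1-\tau}\int_\tau^1\mu_s(x)\,ds.
\]
Neither depends on the way the model is normalized.

\section{Estimation}\label{sec:est}

\subsection{Estimation of the location and scale operators}
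A \emph{filter} is any sequence of $\F_{t-1}$-measurable statistics $(\widetilde m_t,\widetilde\sigma_t)\in\HH$. Its residuals are
\[
e_t=\frac{Y_t-\widetilde m_t}{\widetilde\sigma_t}=a_t\varepsilon_t+b_t,\qquad
\zeta_t=(b_t,a_t)=\Bigl(\frac{m(X_t)-\widetilde m_t}{\widetilde\sigma_t},\frac{\sigma(X_t)}{\widetilde\sigma_t}\Bigr),
\]
and its mean square error is
\[
\delta_n^2=\frac1n\sum_{t=1}^n|\zeta_t-\theta_0|^2 .
\]
Any forecasting method trained on past data is a filter. An explicit one is the \emph{partition filter}. Take a Borel partition $\mathcal P_n$ of $\mathcal E$ into $M_n\le n$ cells, and $J_n$ with $J_n/\log n\to\infty$. If at least $J_n$ of $X_1,\dots,X_{t-1}$ lie in the cell of $X_t$, let $(\widetilde m_t,\widetilde\sigma_t)$ be $\Theta$ of the corresponding responses. Otherwise set it equal to $\theta_0$.

The filter serves only to estimate the tail. At the target $x$, choose a radius $h=h_n$ and an integer $\ell=\ell_n\le n$. Let $T_1<T_2<\cdots$ be the times at which $X_t\in B(x,h)$, and put
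\[
(m_n(x),\sigma_n(x))=\Theta(Y_{T_1},\dots,Y_{T_\ell}).
\]

\subsection{Estimation of the extreme conditional risk measures}
Let $(\widehat b,\widehat a)=\Theta(e_1,\dots,e_n)$. Put $\widehat\nu=\widehat b$ in case (R) and $\widehat\nu=\bar e$ in case (M). The restandardized residuals are $\widehat\eta_t=(e_t-\widehat\nu)/\widehat a$. From their order statistics we form
\[
\widehat\gamma=\frac1k\sum_{j=1}^k\log\frac{\widehat\eta_{n-j+1:n}}{\widehat\eta_{n-k:n}},\qquad
\widehat q=\widehat\eta_{n-k:n}\,D_n^{\widehat\gamma}.
\]
The oracle estimator $\check\gamma$ is defined in the same way from $\eta_t=\varepsilon_t-\nu$. Finally, with $\widetilde\nu=(\widehat\nu-\widehat b)/\widehat a$,
\begin{equation}\label{est}
\widehat\mu_{\tau_n}(x)=m_n(x)+\sigma_n(x)(\widetilde\nu+\widehat q\,),\qquad
\widehat{\mathrm{CES}}_{\tau_n}(x)=m_n(x)+\sigma_n(x)\Bigl(\widetilde\nu+\frac{\widehat q}{1-\widehat\gamma}\Bigr).
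\end{equation}
We estimate $V$ by the value $\widehat V$ given by \eqref{score} when $F$ is replaced by the empirical law of the $(e_t-\widehat b)/\widehat a$. Under the assumptions below these statistics are well defined with probability tending to one. Elsewhere they may be defined arbitrarily.

\section{Main results}\label{sec:main}

\subsection{Asymptotics for the filter and for $m_n(x)$ and $\sigma_n(x)$}

\begin{assumption}[Filter]\label{A3}
There is a compact set $\K_1\subset\HH$ such that $\PP(\zeta_1,\dots,\zeta_n\in\K_1)\to1$, and $\delta_n=\oP(1)$.
\end{assumption}

\begin{assumption}[Target curve]\label{A4}
We have $\ell\to\infty$ and $\PP(T_\ell\le n)\to1$. Moreover,
\[
\omega_m=\sup_{x'\in B(x,h)}|m(x')-m(x)|\to0,\qquad \omega_\sigma=\sup_{x'\in B(x,h)}|\sigma(x')-\sigma(x)|\to0.
\]
\end{assumption}

\subsection*{Discussion of the assumptions}
\emph{Dependence.} Assumption~\ref{A1} lets $X_t$ depend on past returns in any way. The independence of $\varepsilon_t$ from the past is also used in the martingale arguments of \cite{CB}. There too $\sigma$ is bounded away from zero and infinity, and $m$, being H\"older on a totally bounded set, is bounded.

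\emph{Filter.} Assumption~\ref{A3} involves no rate, and it allows errors of order one on $o(n)$ days. Theorem~\ref{thm:filter} verifies it for the partition filter.

\emph{Small balls.} Assumption~\ref{A4} concerns a single ball. Suppose that $\PP(X_t\in B(x,h))=\phi(h)$ and $n\phi(h)\to\infty$. Suppose also, as in the ergodic framework of \cite{LL}, that the probabilities of these events given the earlier observations add up to $n\phi(h)(1+\oP(1))$. The number of visits differs from that sum by a martingale of variance at most $n\phi(h)$, so $\ell=\lfloor n\phi(h)/2\rfloor$ is admissible.

\begin{thm}\label{thm:filter}
Under Assumption~\ref{A1}, the partition filter satisfies the first part of Assumption~\ref{A3}, and
\[
\delta_n^2=\OP\Bigl(\mathcal A_n+\frac{M_nJ_n}{n}\Bigr),\qquad
\mathcal A_n=\frac1n\sum_{B\in\mathcal P_n}\ \min_{\theta\in\K}\sum_{t\le n:\,X_t\in B}|\vartheta(X_t)-\theta|^2 .
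\]
\end{thm}

\begin{thm}\label{thm:local}
Under Assumptions~\ref{A1} and~\ref{A4}, $m_n(x)-m(x)=\OP(\ell^{-1/2}+\omega_m+\omega_\sigma)$ and
\[
\frac{\sigma_n(x)}{\sigma(x)}-1=\frac1\ell\sum_{j=1}^\ell\psi_2(\varepsilon_{T_j})+\oP(\ell^{-1/2})+\OP(\omega_\sigma+\omega_m^2).
\]
\end{thm}

\subsection{Weak convergence of the tail index and intermediate quantile estimators}

\begin{thm}\label{thm:hill}
Under Assumptions~\ref{A1}--\ref{A3},
\[
\widehat\gamma-\check\gamma=\oP(k^{-1/2})+\OP\Bigl(\frac{\delta_n^2}{\Q(n/k)}\Bigr),\qquad
\frac{\widehat\eta_{n-k:n}}{\eta_{n-k:n}}-1=\oP(k^{-1/2})+\OP(\delta_n^2).
\]
In particular, $\sqrt k(\widehat\gamma-\gamma)\dto\mathcal N(\lambda/(1-\rho),\gamma^2)$ as soon as
\begin{equation}\label{hillcond}
\sqrt k\,\delta_n^2/\Q(n/k)=\oP(1).
\end{equation}
\end{thm}

Condition \eqref{hillcond} always holds if $\delta_n=\OP(k^{-1/4})$. If $\sqrt k=\mathcal O(\Q(n/k))$, it requires no rate at all.

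\begin{cor}\label{cor:universal}
There is a partition filter, whose partitions depend only on $(\mathcal E,d)$, with the following property. Let Assumptions~\ref{A1} and~\ref{A2} hold with $\vartheta$ fixed, and let the $X_t$ have a fixed common marginal law. If $k=\mathcal O(n^{2\gamma/(1+2\gamma)})$, then \eqref{hillcond} holds and $\sqrt k(\widehat\gamma-\check\gamma)=\oP(1)$. When $\rho>-\gamma$, this covers every $k$ allowed by Assumption~\ref{A2}.
\end{cor}

\subsection{Weak convergence of the extreme conditional VaR and ES estimators}
From now on the level $\tau_n$ satisfies
\begin{equation}\label{level}
D_n\to\infty,\qquad v_n\to\infty.
\end{equation}
We let $T$ be $\mu_{\tau_n}(x)$ or, if $\gamma<1$, $\mathrm{CES}_{\tau_n}(x)$, and $\widehat T$ its estimator \eqref{est}. Put
\[
s_n^2=\frac{\gamma^2}{v_n^2}+\frac V\ell,\qquad
R_n=\omega_\sigma+\omega_m^2+\frac{\omega_m}{\Q(1/(1-\tau_n))}+\delta_n^2\Bigl(1+\frac{\log D_n}{\Q(n/k)}\Bigr).
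\]

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{A1}--\ref{A4} and \eqref{level} hold, and that $R_n=\oP(1)$. Then
\begin{equation}\label{expansion}
\frac{\widehat T}{T}-1=\frac{\lambda}{(1-\rho)v_n}+s_nZ_n+\OP(R_n),\qquad Z_n\dto\mathcal N(0,1).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] If $R_n=\oP(s_n)$ and $\widehat s_n^{\,2}=\widehat\gamma^2/v_n^2+\widehat V/\ell$, then
\[
\frac1{\widehat s_n}\Bigl(\frac{\widehat T}{T}-1-\frac{\lambda}{(1-\rho)v_n}\Bigr)\dto\mathcal N(0,1).
\]
\item[(ii)] If $v_nR_n=\oP(1)$ and $v_n^2/\ell\to0$, then the oracle limit \eqref{oracle} holds.
\end{itemize}
\end{thm}

When $\lambda=0$, part (i) gives the confidence interval $\widehat T\exp(\pm z\,\widehat s_n)$, with $z$ a normal quantile. It is asymptotically valid whichever term of $s_n^2$ dominates. The next corollary recovers the range treated in \cite{CB}.

\begin{cor}\label{cor:old}
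Let Assumptions~\ref{A1}--\ref{A2} and \eqref{level} hold, with $\vartheta$ fixed and $\beta$-H\"older. Suppose that the $X_t$ have a common law carried by a set $\mathcal C$, and that every ball of radius $h$ centered in $\mathcal C$ has probability at least $\phi(h)$. Suppose that $\PP(T_\ell\le n)\to1$ for $\ell=\lfloor n\phi(h)/2\rfloor$. Then \eqref{old} implies \eqref{oracle} for a suitable partition filter.
\end{cor}

The average exceedance probability of the fitted VaR has an oracle limit under \eqref{hillcond} alone, and hence in the setting of Corollary~\ref{cor:universal}. Extrapolation of forecast errors is used for a related purpose in extreme conformal prediction \cite{PLE}.

\begin{cor}\label{cor:cover}
Let $\widehat\mu_t=\widetilde m_t+\widetilde\sigma_t(\widehat\nu+\widehat a\,\widehat q\,)$ and
$\pi_n=n^{-1}\sum_{t\le n}\bigl[1-F\bigl(\{\widehat\mu_t-m(X_t)\}/\sigma(X_t)\bigr)\bigr]$.
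Under Assumptions~\ref{A1}--\ref{A3}, \eqref{hillcond} and \eqref{level},
\[
v_n\Bigl(\frac{\pi_n}{1-\tau_n}-1\Bigr)\dto\mathcal N\Bigl(-\frac{\lambda}{\gamma(1-\rho)},1\Bigr).
\]
\end{cor}

\begin{rem}\label{rem:insample}
The in-sample residuals of \cite{CB} can lose the tail altogether. With local constant weights and a kernel $K\ge0$, $K(0)>0$, each squared residual enters its own variance estimate, so that
\[
\widehat\varepsilon_t^{\,2}\le\sum_{s\le n}K(d(X_s,X_t)/h)/K(0).
\]
For independent uniform covariates on a circle and $nh/\log n\to\infty$, the right side is $\OP(nh)$ uniformly in $t$. Take $k=\lfloor n^{a}\rfloor$ and $nh=n^{2a}$ with $a>0$ small. Then \eqref{old} holds, yet the largest residual is $\oP(\Q(n/k))$, so the intermediate quantile estimator is inconsistent.

There is no formal contradiction with \cite{CB}. Their condition (4.1) also asks that $\sum_n\exp(-L_n^{-2}\log n)<\infty$ for a truncation level $L_n\to\infty$, and as printed this cannot hold. We use no result of \cite{CB}, and we compare our conditions with \eqref{old} only.
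\end{rem}

\subsection{A necessary and sufficient condition for the oracle limit}
In this subsection the $X_t$ are i.i.d.\ with a fixed law and independent of the innovations. The point $x$ is fixed, and $\phi(h)=\PP(X\in B(x,h))>0$ for all $h>0$. For $\beta\in(0,1]$, let $\Sigma$ be the class of maps $\vartheta:\mathcal E\to[-1,1]\times[1/2,2]$ with $|\vartheta(x')-\vartheta(x'')|\le d(x',x'')^\beta$. Define a local rate and a global rate by
\[
r_n=\inf_{h>0}\Bigl\{h^\beta+\frac1{\sqrt{n\phi(h)}}\Bigr\},\qquad
\mathfrak d_n^2=\inf_{M\le n}\ \inf_{x_1,\dots,x_M}\Bigl\{\E\min_{i\le M}\bigl(d(X,x_i)\wedge1\bigr)^{2\beta}+\frac{M\log^2n}{n}\Bigr\}.
\]

\begin{assumption}\label{A5}
\begin{itemize}
\item[(i)] For some $\chi\in(0,1)$ and all small $h$, $\phi(\chi h)\le\phi(h)/2$.
\item[(ii)] The variable $a\varepsilon$ has a density $f_a$, and $\int(\sqrt{f_a}-\sqrt{f_1})^2\le I(a-1)^2$ for $1\le a\le2$ and some finite $I$.
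\item[(iii)] $\mathfrak d_n^2\{1+\log D_n/\Q(n/k)\}=\mathcal O(r_n)$.
\end{itemize}
\end{assumption}

Part (ii) holds when the Fisher information for scale is finite, as for Student laws. Part (iii) compares the \emph{square} of the global rate with the local rate. Parts (i) and (iii) are checked in two examples in Section~\ref{sec:tuning}.

\begin{thm}\label{thm:iff}
Under Assumptions~\ref{A2} and~\ref{A5} and \eqref{level}, the following are equivalent.
\begin{itemize}
\item[(a)] There are estimators $\widetilde T$ and a law $\mathcal L$ on $\R$ such that $v_n(\widetilde T/T-1)\dto\mathcal L$ along every sequence $\vartheta_n\in\Sigma$.
\item[(b)] For some choice of $h$, $\ell$ and partition filter, the estimator \eqref{est} satisfies \eqref{oracle} along every sequence $\vartheta_n\in\Sigma$.
\item[(c)] $v_nr_n\to0$; that is, \eqref{new} holds for some bandwidth sequence.
\end{itemize}
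The implication (a)$\Rightarrow$(c) holds for any sequence $v_n\to\infty$, without Assumption~\ref{A5}(iii), and even if $F$ is known.
\end{thm}

Taking $v_n=1/r_n$ in the last statement shows that no estimator has relative error $\oP(r_n)$ uniformly over $\Sigma$.

\section{Selection of tuning parameters}\label{sec:tuning}

We keep the setting of Theorem~\ref{thm:iff}.

\subsection{Selection of the bandwidth and of the partition}\label{sec:choice}
Choose $h$ attaining $r_n$ within a factor of two, and $\ell=\lfloor n\phi(h)/2\rfloor$. Choose points $x_1,\dots,x_M$ attaining $\mathfrak d_n^2$ within a factor of two. Let $\mathcal P_n$ be their Voronoi partition, and let $J_n=\log^2n$. The proof of Theorem~\ref{thm:iff} shows that, under Assumption~\ref{A5}(iii) and uniformly over $\Sigma$,
\begin{equation}\label{rate}
\widehat T/T-1=\OP(r_n+1/v_n).
\end{equation}
This rate is optimal whenever $1/v_n=\mathcal O(r_n)$, a regime that \eqref{old} excludes. None of these choices involves $k$.

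\subsection{Selection of the threshold and of the extrapolation level}
\emph{Vector covariates.} Let $X$ have a density on $[0,1]^p$ that is bounded away from zero and infinity. Then $\phi(h)\asymp h^p$ and $r_n\asymp n^{-\beta/(2\beta+p)}$, and a regular grid gives $\mathfrak d_n^2=\mathcal O(r_n^2\log^2n)$. Parts (i) and (iii) of Assumption~\ref{A5} hold if $\log D_n=\mathcal O(\Q(n/k))$. For $k=\lfloor n^a\rfloor$, condition \eqref{old} requires $a<2\beta/(2\beta+p)$, whereas \eqref{hillcond} holds for
\[
a<\frac{1}{1+2\gamma}\Bigl(2\gamma+\frac{4\beta}{2\beta+p}\Bigr).
\]
Both ranges are subject to the oracle's own restriction in Assumption~\ref{A2}. The application in \cite{CB} uses $p=5$ principal component scores and finds $\gamma\approx0.3$. With $\beta=1$, the bound on $a$ rises from $0.29$ to $0.73$.

\emph{Brownian curves.} Let $X$ be a Brownian motion in $L^2[0,1]$, and let $x$ belong to its Cameron--Martin space. Then $-\log\phi(h)\sim1/(8h^2)$ \cite{LS}, and there are $M$ points with $\E\min_i\|X-x_i\|^2=\mathcal O(1/\log M)$ \cite{LP}. Hence $r_n\asymp(\log n)^{-\beta/2}$, and $M=\lfloor\sqrt n\rfloor$ gives $\mathfrak d_n=\mathcal O(r_n)$.

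Here \eqref{old} forces $k=o((\log n)^\beta)$, and \eqref{level} then forces $1-\tau_n=n^{-1+o(1)}$. We may instead take
\[
k=\lfloor n^{2a}\rfloor,\qquad 0<a<\frac{\gamma_*}{1+2\gamma_*},\qquad\gamma_*=\min(\gamma,|\rho|).
\]
Then $\lambda=0$ and $\sqrt k=o(\Q(n/k))$, so parts (i) and (iii) of Assumption~\ref{A5} hold under \eqref{level}. The tail index is estimated at the rate $n^{-a}$. The bound \eqref{rate} holds at every level with $D_n\to\infty$ and $\log D_n=o(n^a)$.

\section{Conclusion}\label{sec:concl}

Uniform first-stage rates are not needed for residual-based estimation of extreme risk. With residuals computed from the past and standardized twice, the global error counts only through its mean square. What remains is the error in the volatility at the target curve. Theorem~\ref{thm:main} includes it in the limit law, and Theorem~\ref{thm:iff} shows that no method avoids it.

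Our results are asymptotic and use deterministic tuning parameters. Data-driven tuning and finite-sample performance remain to be studied. We also do not know whether Assumption~\ref{A5}(iii) can be dropped from the sufficiency part of Theorem~\ref{thm:iff}.

\appendix
\section{Preliminary results}

\begin{lem}\label{L1}
The minimizers of $\Psi_P$ are mapped by $\theta\mapsto a\theta+b$ when $P$ is mapped by $z\mapsto az+b$, $a>0$. Suppose that, for some $R,r>0$ and $c'<c$,
\[
P(|z|>R)\le\frac{1-c}4,\qquad P([\mu-r,\mu+r])\le c'\quad\text{for }|\mu|\le R':=\frac{4R}{1-c}.
\]
Then minimizers exist, and each satisfies $|\theta|\le R'$ and $s\ge r(c-c')$. For $P=F$ the minimizer is unique and $H$ is positive definite. Under Assumption~\ref{A2}, $V>0$.
\end{lem}

\begin{proof}
The affine map multiplies $\Psi_P$ by $a$ and adds a constant, which gives the first claim. The integrand in \eqref{Psi} is at least $|\theta|-2R$ when $|z|\le R$, and at least $-|\theta|$ always. Hence $\Psi_P(\theta)\ge(1-c)|\theta|/2-2R$. Since $\Psi_P(0)=0$, minimizers exist and satisfy $|\theta|\le R'$. For $|\mu|\le R'$ and $0<s<r(c-c')$,
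\[
\partial_s\Psi_P(\theta)=\int\frac{s}{|\theta-z|}P(dz)-c\le c'+\frac sr-c<0,
\]
which gives the lower bound on $s$.

The hypotheses hold for $F$, because $\sup_\mu F([\mu-r,\mu+r])$ tends to the largest atom as $r\to0$. On $\HH$, the Hessian of $\Psi_F$ is $\int|\theta-z|^{-1}(\mathrm{Id}-w_zw_z^\top)F(dz)$, where $w_z=(\theta-z)/|\theta-z|$. Distinct $z$ give non-parallel unit vectors $w_z$, so the Hessian is positive definite and the minimizer is unique. Finally, $\psi_2(z)$ is a nonconstant affine function of $w_z$ at $\theta=\theta_0$, so it has at most two zeros. As $F$ has unbounded support under Assumption~\ref{A2}, $V>0$.
\end{proof}

\begin{lem}\label{L2}
Let $Z_j=a_j\varepsilon_j+b_j$, $j\le N$. Suppose that, for some filtration, the $\varepsilon_j$ are adapted, independent of the past and of law $F$, and the $\zeta_j=(b_j,a_j)$ are predictable with values in a compact set $\K_1\subset\HH$. Put $\Delta_j=|\zeta_j-\theta_0|$ and $\delta^2=N^{-1}\sum_j\Delta_j^2$. Let $\widehat\theta$ be any minimizer of \eqref{Psi} for the empirical law of the $Z_j$. The following hold, with constants depending only on $F$, $c$ and $\K_1$.
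\begin{itemize}
\item[(i)] There is a compact set $\K'\subset\HH$ that contains all minimizers with probability at least $1-Ce^{-N/C}$.
\item[(ii)] $|\widehat\theta-\theta_0|\wedge1\le C(W_N+\bar\Delta)$, where $W_N$ depends only on $\varepsilon_1,\dots,\varepsilon_N$ and $\E W_N^2\le C/N$. This bound is pathwise and does not use predictability.
\item[(iii)] If $N\to\infty$ and $\delta=\oP(1)$, then
$\widehat\theta=\bar\zeta+N^{-1}\sum_j\psi(\varepsilon_j)+\oP(N^{-1/2})+\OP(\delta^2)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Choose $R$, $r$ and $c''<c'<c$ such that, for all $(b,a)\in\K_1$, the law of $a\varepsilon+b$ gives mass at most $(1-c)/8$ to $\{|z|>R\}$ and at most $c''$ to every interval of length $4r$. There is a finite family of such intervals such that each $[\mu-r,\mu+r]$ with $|\mu|\le R'$ lies in one of them. Apply the Azuma--Hoeffding inequality to the empirical masses of these intervals and of $\{|z|>R\}$. The hypotheses of Lemma~\ref{L1} then hold for the empirical law outside an event of probability $Ce^{-N/C}$.

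(ii) The first two $\theta$-derivatives of $g$ are bounded, uniformly in $z$, when $s$ is bounded away from zero. Also $g(\theta,az+b)=g((\theta-b)/a,z)$. Therefore
\begin{equation}\label{lip}
|g(\theta_0,Z_j)-g(\theta_0,\varepsilon_j)|+|\nabla g(\theta_0,Z_j)-\nabla g(\theta_0,\varepsilon_j)|\le C\Delta_j .
\end{equation}
Let $G_N(\theta)=N^{-1}\sum_jg(\theta,Z_j)$ be the gradient of the empirical criterion, and set
\[
W_N=\Bigl|\frac1N\sum_jg(\theta_0,\varepsilon_j)\Bigr|+\Bigl|\frac1N\sum_j\nabla g(\theta_0,\varepsilon_j)-H\Bigr|+\frac1N,\qquad\Omega=W_N+C\bar\Delta.
\]
Then $\E W_N^2\le C/N$ and $|G_N(\theta_0)|\le\Omega$. For $|w|\le1/2$, Taylor's formula gives
\begin{equation}\label{taylor}
|G_N(\theta_0+w)-G_N(\theta_0)-Hw|\le\Omega|w|+C|w|^2 .
\end{equation}
Let $\lambda_H$ be the least eigenvalue of $H$. It follows that $w\cdot G_N(\theta_0+w)\ge|w|(\lambda_H|w|-2\Omega-C|w|^2)$. This is positive on the circle $|w|=4\Omega/\lambda_H$ if $\Omega$ is below a fixed constant. By convexity, all minimizers then lie inside that circle. For larger $\Omega$ the bound is trivial.

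(iii) By (ii), $|\widehat\theta-\theta_0|\le C\Omega$ and $G_N(\widehat\theta)=0$ with probability tending to one. So \eqref{taylor} gives
\[
\widehat\theta-\theta_0=-H^{-1}G_N(\theta_0)+\OP(N^{-1}+\delta^2).
\]
Let $G(\theta)=\E g(\theta,\varepsilon)$. Since $(\theta_0-b_j)/a_j=\theta_0-(\zeta_j-\theta_0)/a_j$, the conditional mean of $g(\theta_0,Z_j)-g(\theta_0,\varepsilon_j)$ given the past is
\[
G\bigl((\theta_0-b_j)/a_j\bigr)=-H(\zeta_j-\theta_0)+\mathcal O(\Delta_j^2).
\]
By \eqref{lip}, the average of the conditionally centered differences has second moment at most $C\E\delta^2/N$. This is $o(1/N)$ by bounded convergence, and the claim follows.
\end{proof}

The next lemma is Doob's optional skipping. Given a nonempty Borel set $B$, we prolong the sample beyond time $n$ with new independent innovations and with $X_t$ equal to a fixed point of $B$. All visit times to $B$ are then finite.

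\begin{lem}\label{L3}
Under Assumption~\ref{A1}, let $T_j$ be the time of the $j$th visit to $B$, and let $\mathcal G_{j-1}=\F_{T_j-1}$. Then $X_{T_j}$ is $\mathcal G_{j-1}$-measurable, while $\varepsilon_{T_j}$ is $\mathcal G_j$-measurable, independent of $\mathcal G_{j-1}$ and of law $F$.
\end{lem}

\begin{proof}
Since $\{T_j=t\}\in\F_{t-1}$, the time $T_j-1$ is a stopping time. Together with $T_j\le T_{j+1}-1$, this gives the measurability claims. For $E\in\mathcal G_{j-1}$ we have $E\cap\{T_j=t\}\in\F_{t-1}$, so $\PP(E,T_j=t,\varepsilon_t\le z)=\PP(E,T_j=t)F(z)$. Sum over $t$.
\end{proof}

\begin{lem}\label{L4}
Under Assumption~\ref{A2} there is $c_0>0$ such that the following holds. Put
\[
u=c_0(n/k)^\gamma,\qquad\lambda'=\frac{\lambda}{\gamma\rho},\qquad\varphi_n(y)=y^{-\kappa}\bigl(1+k^{-1/2}\lambda'y^{\rho\kappa}\bigr).
\]
For every $y_0>0$, uniformly in $y\ge y_0$ and $w\ge1$,
\[
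\frac nkS(uy)=\varphi_n(y)+o(k^{-1/2})\,y^{-\kappa},\qquad \Q(nw/k)=uw^\gamma\bigl(1+\mathcal O(k^{-1/2})\bigr).
\]
\end{lem}

\begin{proof}
The function $f(z)=\log(z^{-\gamma}\Q(z))$ satisfies $\{f(zw)-f(z)\}/A(z)\to(w^\rho-1)/\rho$. As $\rho<0$, \cite[Theorems B.2.1 and B.2.2]{dHF} show that $|A|$ is regularly varying with index $\rho$, that $f(\infty)$ is finite, and that $f(z)-f(\infty)\sim A(z)/\rho$. Thus
\[
\Q(z)=c_0z^\gamma\{1+(1+o(1))A(z)/\rho\}.
\]
For $z=(y/c_0)^\kappa$ and $\epsilon>0$, put $z_\pm=z\{1-A(z)/(\gamma\rho)\pm\epsilon|A(z)|\}$. For large $y$ we have $\Q(z_-)<y<\Q(z_+)$, and so $z_-\le1/S(y)\le z_+$. Hence
\[
S(y)=z^{-1}\{1+(1+o(1))A(z)/(\gamma\rho)\}.
\]
It remains to note that $A(zw)/A(z)\to w^\rho$ uniformly on every half-line $w\ge w_0>0$ \cite[Theorem 1.5.2]{BGT}.
\end{proof}

In the next two lemmas Assumptions~\ref{A1}--\ref{A3} hold. We replace $\zeta_t$ by $\theta_0$ whenever $\zeta_t\notin\K_1$. This preserves predictability and, with probability tending to one, changes nothing. So we may assume that all $\zeta_t$ lie in a fixed compact set, and then $\E\delta_n\to0$.

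Put $\nu_t=a_t\nu+b_t$, so that $e_t=a_t\eta_t+\nu_t$ and $|\nu_t-\nu|\le C|\zeta_t-\theta_0|$. Define
\[
N(y)=\frac1k\sum_{t\le n}\ind\{e_t-\nu>uy\},\qquad p_t(y)=S\Bigl(\frac{uy+\nu-\nu_t}{a_t}\Bigr),\qquad\Lambda(y)=\frac1k\sum_{t\le n}p_t(y).
\]
For fixed $y$, $\MM(y)=\sqrt k\{N(y)-\Lambda(y)\}$ is a sum of martingale differences. Its oracle version is $\MM_0(y)=k^{-1/2}\sum_{t\le n}[\ind\{\eta_t>uy\}-S(uy)]$. By Lemma~\ref{L4},
\begin{equation}\label{pt}
\frac nk\,p_t(y)=\varphi_n\Bigl(\frac{y+(\nu-\nu_t)/u}{a_t}\Bigr)+o(k^{-1/2})\,y^{-\kappa},\qquad y\ge1/4,
\end{equation}
where the $o$ term has a nonrandom bound that is uniform in $t$ and $y$.

\begin{lem}\label{L5}
\begin{itemize}
\item[(i)] Uniformly in $y\ge1/4$, $\E\MM(y)^2\le Cy^{-\kappa}$ and $\E\{\MM(y)-\MM_0(y)\}^2=o(1)\,y^{-\kappa}$.
\item[(ii)] For every sequence $\varsigma_n\to0$, $\sup_{|y-1|\le\varsigma_n}|\MM(y)-\MM_0(1)|=\oP(1)$.
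\end{itemize}
\end{lem}

\begin{proof}
(i) The first bound follows from $p_t(y)\le C(k/n)y^{-\kappa}$. Given $\F_{t-1}$, the events $\{e_t-\nu>uy\}$ and $\{\eta_t>uy\}$ are nested. The difference of their indicators therefore has conditional second moment
\[
|p_t(y)-S(uy)|\le C\frac kn\,y^{-\kappa}\bigl(|\zeta_t-\theta_0|+k^{-1/2}\bigr).
\]
Sum over $t$ and use $\E\delta_n\to0$.

(ii) By \eqref{pt}, there is a nonrandom $\iota=\iota_n$ with $1/k\le\iota=o(k^{-1/2})$ such that
\begin{equation}\label{incr}
|p_t(y)-p_t(y')|\le C\frac kn(|y-y'|+\iota),\qquad y,y'\in[1/2,3/2].
\end{equation}
For $|y-y'|\ge\iota$, Rosenthal's martingale inequality \cite[Theorem 2.12]{HH} gives
\[
\E|\MM(y)-\MM(y')|^4\le Ck^{-2}\bigl\{(k|y-y'|)^2+k|y-y'|\bigr\}\le C|y-y'|^2 .
\]
We may assume $\varsigma_n\ge\iota$. Divide $[1-\varsigma_n,1+\varsigma_n]$ dyadically until the mesh lies in $[\iota,2\iota)$. At level $j$, the largest increment of $\MM$ between neighboring points has $L^4$ norm at most $C\varsigma_n^{1/2}2^{-j/4}$. Summing over $j$, the maximum of $|\MM(y)-\MM(1)|$ over the finest grid is $\OP(\varsigma_n^{1/2})$. Since $N$ and $\Lambda$ are monotone, \eqref{incr} shows that passing from the grid to the whole interval adds at most $C\sqrt k\,\iota=o(1)$. Finally, $\MM(1)-\MM_0(1)=\oP(1)$ by (i).
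\end{proof}

The next lemma contains the cancellation on which the paper rests. Put
\[
a_*=\Bigl(\frac1n\sum_{t\le n}a_t^\kappa\Bigr)^{\gamma},\qquad w(y)=a_*y+\frac{\widehat\nu-\nu}{u}.
\]
We write $\mathfrak r$ for any term that is $\oP(k^{-1/2})+\OP(\delta_n^2/u)$, uniformly over the stated range of $y$.

\begin{lem}\label{L6}
We have $a_*=1+\oP(1)$ and $\widehat\nu=\nu+\oP(1)$. Both $a_*/\widehat a-1$ and $\widetilde\nu-\nu$ are $\OP(n^{-1/2}+\delta_n^2)$. Moreover,
\begin{equation}\label{comp}
\Lambda(w(y))=\varphi_n(y)+y^{-\kappa}\,\mathfrak r,\qquad y\ge1/2.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{L2}(iii), $(\widehat b,\widehat a)=(\bar b,\bar a)+\OP(n^{-1/2}+\delta_n^2)$. A Taylor expansion at $a_t=1$ gives $a_*=\bar a+\mathcal O(\delta_n^2)$. With $\bar\nu=\bar a\nu+\bar b$, we also have
\begin{equation}\label{nuhat}
\widehat\nu=\bar\nu+\OP(n^{-1/2}+\delta_n^2).
\end{equation}
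In case (R) this is the expansion of $\widehat b$. In case (M), $\widehat\nu-\bar\nu=n^{-1}\sum_ta_t\eta_t$ is an average of martingale differences with bounded variances. The claims before \eqref{comp} follow.

With probability tending to one, $w(y)\ge y/2$ for all $y\ge1/2$. Then \eqref{pt} gives
\[
\Lambda(w(y))=\frac1n\sum_t\varphi_n(y_t)+o(k^{-1/2})\,y^{-\kappa},\qquad
y_t=\frac{a_*y}{a_t}\Bigl(1-\frac{\nu_t-\widehat\nu}{a_*uy}\Bigr).
\]
The ratios $y_t/y$ stay in a compact subset of $(0,\infty)$, and their average distance from $1$ is $\oP(1)$ uniformly in $y$. So the second term of $\varphi_n$ contributes $k^{-1/2}y^{-\kappa}\{\lambda'y^{\rho\kappa}+\oP(1)\}$. The first term contributes
\[
\frac{y^{-\kappa}}n\sum_t\Bigl(\frac{a_t}{a_*}\Bigr)^\kappa\Bigl\{1+\kappa\,\frac{\nu_t-\widehat\nu}{a_*uy}+\mathcal O\Bigl(\frac{(\nu_t-\widehat\nu)^2}{u^2}\Bigr)\Bigr\}.
\]
The weights $(a_t/a_*)^\kappa$ average exactly to one. By \eqref{nuhat}, $n^{-1}\sum_t(\nu_t-\widehat\nu)^2=\OP(n^{-1}+\delta_n^2)$. By \eqref{nuhat} again and the Cauchy--Schwarz inequality,
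\[
\frac1n\sum_ta_t^\kappa(\nu_t-\widehat\nu)=(\bar\nu-\widehat\nu)+\frac1n\sum_t(a_t^\kappa-1)(\nu_t-\widehat\nu)=\OP(n^{-1/2}+\delta_n^2).
\]
Since $n^{-1/2}=o(k^{-1/2})$ and $u\to\infty$, this proves \eqref{comp}.
\end{proof}

\begin{lem}\label{L7}
Let
\[
\Gamma_n=\int_1^\infty\MM_0(y)\frac{dy}y-\gamma\MM_0(1),\qquad U_n=\frac1{\sqrt\ell}\sum_{j\le\ell}\psi_2(\varepsilon_{T_j}).
\]
Under Assumptions~\ref{A1} and~\ref{A2}, $\Gamma_n\dto\mathcal N(0,\gamma^2)$. If also $\ell\to\infty$, then $(\Gamma_n,U_n)$ converges in law to a pair of independent centered normal variables with variances $\gamma^2$ and $V$.
\end{lem}

\begin{proof}
We have $\Gamma_n=k^{-1/2}\sum_{t\le n}(\xi_t-\E\xi_t)$, where $\xi_t=\{\log(\eta_t/u)-\gamma\}\ind\{\eta_t>u\}$. By Lemma~\ref{L4}, given $\eta_t>u$, the survival function of $\log(\eta_t/u)$ is $e^{-\kappa s}(1+o(1))$ uniformly in $s\ge0$. Hence $(n/k)\operatorname{Var}\xi_t\to\gamma^2$ and $\E|\xi_t|^j=\mathcal O(k/n)$ for $j=1,2,3$. Lyapunov's theorem gives the first claim.

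In the prolonged sample, $U_n=\ell^{-1/2}\sum_{t\le n+\ell}I_t\psi_2(\varepsilon_t)$, where $I_t=\ind\{t\in\{T_1,\dots,T_\ell\}\}$ is predictable and $\sum_tI_t=\ell$. Thus $(\Gamma_n,U_n)$ is a sum of martingale differences. The conditional variances of its coordinates add up to $\gamma^2+o(1)$ and $V$. The sum of the conditional covariances is at most $C(k\ell)^{-1/2}\ell k/n\le C\sqrt{k/n}$ in absolute value. The third absolute moments add up to $\mathcal O(k^{-1/2}+\ell^{-1/2})$. The martingale central limit theorem \cite[Theorem 35.12]{Bil}, applied to linear combinations, completes the proof.
\end{proof}

\section{Proofs of the main results}

\subsection*{Proof of Theorem~\ref{thm:filter}}
For a cell $B$, let $T_j$ be its visit times and $N_B$ the number of visits up to time $n$. Put $\widehat\theta_{B,j}=\Theta(Y_{T_1},\dots,Y_{T_j})$. By Lemmas~\ref{L3} and~\ref{L2}(i), outside an event of probability at most $Cn^2e^{-J_n/C}\to0$, all $\widehat\theta_{B,j}$ with $B\in\mathcal P_n$ and $J_n\le j\le n$ are minimizers lying in one compact subset of $\HH$. We work outside that event. Since
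\[
\zeta_t-\theta_0=\{\vartheta(X_t)-(\widetilde m_t,\widetilde\sigma_t)\}/\widetilde\sigma_t
\]
and $a_t=\sigma(X_t)/\widetilde\sigma_t$, the first part of Assumption~\ref{A3} follows.

Let $\theta_B=(\mu_B,s_B)\in\K$ attain the minimum in the definition of $\mathcal A_n$, and put $\Delta_{B,j}=|\vartheta(X_{T_j})-\theta_B|$. The bound of Lemma~\ref{L2}(ii) is pathwise, so it applies to the variables $(Y_{T_i}-\mu_B)/s_B$ although $\theta_B$ is random. By equivariance and boundedness,
\[
|\widehat\theta_{B,j}-\theta_B|\le C\Bigl(W_{B,j}+\frac1j\sum_{i\le j}\Delta_{B,i}\Bigr),\qquad J_n\le j\le n,
\]
with $\E W_{B,j}^2\le C/j$. At time $T_{j+1}$ the filter equals $\widehat\theta_{B,j}$ if $j\ge J_n$. The earlier visits contribute at most $CJ_n$ to the squared error. Hardy's inequality $\sum_j(j^{-1}\sum_{i\le j}x_i)^2\le4\sum_jx_j^2$ now gives
\[
\sum_{t\le n:\,X_t\in B}|\zeta_t-\theta_0|^2\le C\Bigl(J_n+\sum_{j\le n}W_{B,j}^2+\sum_{j\le N_B}\Delta_{B,j}^2\Bigr).
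\]
Sum over the cells and note that $\E\sum_B\sum_{j\le n}W_{B,j}^2=\mathcal O(M_n\log n)=\mathcal O(M_nJ_n)$. \qed

\subsection*{Proof of Theorem~\ref{thm:local}}
Since $\PP(T_\ell\le n)\to1$, we may work with the prolonged sample. By Lemma~\ref{L3}, Lemma~\ref{L2}(iii) applies to $Z_j=\{Y_{T_j}-m(x)\}/\sigma(x)$. For these variables $|b_j|\le C\omega_m$ and $|a_j-1|\le C\omega_\sigma$. By equivariance, the two coordinates of the expansion give the two claims. \qed

\subsection*{Proof of Theorem~\ref{thm:hill}}
Put $\widehat y=(e_{n-k:n}-\widehat\nu)/(a_*u)$ and
\[
\widetilde N(y)=N(w(y))=\frac1k\#\{t\le n:e_t-\widehat\nu>a_*uy\}.
\]
Whether or not there are ties, when $\widehat y>0$ we have
\begin{equation}\label{ident}
\widetilde N(\widehat y)\le1<\widetilde N(\widehat y-),\qquad\widehat\gamma=\int_{\widehat y}^\infty\widetilde N(y)\frac{dy}y .
\end{equation}

\emph{Step 1: the threshold.} By \eqref{pt} and Lemma~\ref{L5}(i), $N(y)\to y^{-\kappa}$ in probability for each fixed $y\ge1/4$. Hence $w(\widehat y)=(e_{n-k:n}-\nu)/u\to1$ in probability, and so $\widehat y\to1$ in probability. Choose nonrandom open intervals, shrinking to $1$, that contain $\widehat y$ with probability tending to one. On these intervals, Lemmas~\ref{L5}(ii) and~\ref{L6} give
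\[
\widetilde N(y)=\Lambda(w(y))+k^{-1/2}\MM(w(y))=y^{-\kappa}+k^{-1/2}\{\lambda'+\MM_0(1)\}+\mathfrak r .
\]
The first relation in \eqref{ident} then yields
\begin{equation}\label{yhat}
\widehat y^{-\kappa}=1-k^{-1/2}\{\lambda'+\MM_0(1)\}+\mathfrak r .
\end{equation}

\emph{Step 2: the integral.} By \eqref{comp},
\[
\int_{\widehat y}^\infty\Lambda(w(y))\frac{dy}y=\gamma\,\widehat y^{-\kappa}+k^{-1/2}\frac{\gamma\lambda'}{1-\rho}+\mathfrak r .
\]
By a change of variable,
\[
\int_{\widehat y}^\infty\MM(w(y))\frac{dy}y=\int_{w(\widehat y)}^\infty\frac{\MM(w)\,dw}{w-(\widehat\nu-\nu)/u}=\int_1^\infty\MM_0(w)\frac{dw}w+\oP(1).
\]
To justify the last equality, note that Lemma~\ref{L5}(i) gives $\int_{1/2}^\infty|\MM|\,dw/w=\OP(1)$ and $\int_1^\infty|\MM-\MM_0|\,dw/w=\oP(1)$. The integral between $w(\widehat y)$ and $1$ is $\oP(1)$ by Lemma~\ref{L5}(ii). Now insert \eqref{yhat} and use $\gamma\lambda'\{(1-\rho)^{-1}-1\}=\lambda/(1-\rho)$. We obtain
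\begin{equation}\label{gammahat}
\widehat\gamma=\gamma+k^{-1/2}\Bigl(\frac\lambda{1-\rho}+\Gamma_n\Bigr)+\mathfrak r .
\end{equation}
Since $\widehat\eta_{n-k:n}=u\,\widehat y\,a_*/\widehat a$, Lemma~\ref{L6} and \eqref{yhat} also give
\begin{equation}\label{etahat}
\widehat\eta_{n-k:n}/u=1+\gamma k^{-1/2}\{\lambda'+\MM_0(1)\}+\oP(k^{-1/2})+\OP(\delta_n^2).
\end{equation}

\emph{Step 3: comparison with the oracle.} Steps 1 and 2 apply equally with $\zeta_t=\theta_0$, with $\widehat\nu$ replaced by $\nu$ and with $\widehat a$ replaced by $1$. So $\check\gamma$ and $\eta_{n-k:n}$ satisfy \eqref{gammahat} and \eqref{etahat} with $\delta_n=0$. Subtracting, and using $u\sim\Q(n/k)$, gives the two expansions. The limit law follows from \eqref{gammahat} and Lemma~\ref{L7}. \qed

\subsection*{Proof of Corollary~\ref{cor:universal}}
Take a countable base of the topology of $\mathcal E$. Let $\mathcal P_n$ be generated by its first $\lfloor\frac12\log_2n\rfloor$ sets, so that $M_n\le\sqrt n$, and let $J_n=\log^2n$. These partitions are nested and generate the Borel $\sigma$-field. As $\K$ is convex, the martingale convergence theorem gives
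\[
\E\mathcal A_n\le\E\bigl|\vartheta(X)-\E\{\vartheta(X)\mid\text{cell of }X\text{ in }\mathcal P_n\}\bigr|^2\to0 .
\]
By Theorem~\ref{thm:filter}, Assumption~\ref{A3} holds. The bound on $k$ is equivalent to $\sqrt k=\mathcal O(\Q(n/k))$, so \eqref{hillcond} holds and Theorem~\ref{thm:hill} applies. If $\rho>-\gamma$, then $|A|\Q$ is regularly varying with positive index. Hence $\sqrt k=\mathcal O(1/|A(n/k)|)=o(\Q(n/k))$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
Write $T=m(x)+\sigma(x)(\nu+q)$ and $\widehat T=m_n(x)+\sigma_n(x)(\widetilde\nu+q_n)$. For the VaR, $q_n=\widehat q$, and Lemma~\ref{L4} gives $q=uD_n^\gamma(1+\mathcal O(k^{-1/2}))$. For the ES, $q_n=\widehat q/(1-\widehat\gamma)$, and integrating the expansion of $\Q$ gives $q=uD_n^\gamma(1-\gamma)^{-1}(1+\mathcal O(k^{-1/2}))$. Note that $k^{-1/2}=o(1/v_n)$. In both cases, \eqref{gammahat} and \eqref{etahat} therefore yield
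\[
\log\frac{q_n}q=\frac1{v_n}\Bigl(\frac\lambda{1-\rho}+\Gamma_n+\oP(1)\Bigr)+\OP\Bigl(\delta_n^2+\frac{\delta_n^2\log D_n}u\Bigr).
\]
Together with Theorem~\ref{thm:local}, this gives
\begin{equation}\label{logratio}
\log\frac{\sigma_n(x)q_n}{\sigma(x)q}=\frac\lambda{(1-\rho)v_n}+\frac{\Gamma_n}{v_n}+\frac{U_n}{\sqrt\ell}+\oP(s_n)+\OP(R_n).
\end{equation}
The right side is $\oP(1)$, so the same expansion holds for $\sigma_n(x)q_n/\{\sigma(x)q\}-1$. Next,
\[
\frac{\widehat T}T-1=\frac{\sigma(x)q}T\Bigl(\frac{\sigma_n(x)q_n}{\sigma(x)q}-1\Bigr)+\frac{m_n(x)-m(x)+\sigma_n(x)\widetilde\nu-\sigma(x)\nu}T .
\]
Since $q\ge\Q(1/(1-\tau_n))\to\infty$, we have $\sigma(x)q/T\to1$. By Theorem~\ref{thm:local}, Lemma~\ref{L6} and $\ell\le n$, the last term is
\[
\OP\bigl(\{\ell^{-1/2}+\omega_m+\omega_\sigma+\delta_n^2\}/q\bigr)=\oP(s_n)+\OP(R_n).
\]
Hence $\widehat T/T-1$ also equals the right side of \eqref{logratio}.

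The variable $(\Gamma_n/v_n+U_n/\sqrt\ell)/s_n$ is the inner product of $(\Gamma_n/\gamma,U_n/\sqrt V)$ with a nonrandom unit vector. By Lemma~\ref{L7} it tends to $\mathcal N(0,1)$ along every subsequence on which that vector converges, and hence along the whole sequence. Absorbing the $\oP(s_n)$ term into $Z_n$ proves \eqref{expansion}.

Part (ii) follows because $v_ns_n\to\gamma$ in that case. For part (i) it remains to show that $\widehat s_n/s_n\to1$ in probability. The estimator $\widehat\gamma$ is consistent by \eqref{gammahat}. Each $(e_t-\widehat b)/\widehat a$ is an affine function of $\varepsilon_t$ with coefficients $(\zeta_t-\widehat b)/\widehat a$, and the average distance of these coefficients from $\theta_0$ is $\oP(1)$. By the pathwise bound \eqref{lip} and the law of large numbers, the empirical means of $gg^\top$ and $\nabla g$ at $\theta_0$ converge to their expectations under $F$. Thus $\widehat V\to V>0$ in probability. \qed

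\subsection*{Proof of Corollary~\ref{cor:old}}
Take a maximal $2h$-separated subset of $\mathcal C$. The balls of radius $h$ around its points are disjoint, so it has at most $1/\phi(h)$ points, which is at most $n$ for large $n$. Its Voronoi partition satisfies $\mathcal A_n\le Ch^{2\beta}$. With $J_n=\sqrt k\log n$, Theorem~\ref{thm:filter} and \eqref{old} give
\[
\sqrt k\,\delta_n^2=\OP\Bigl(\sqrt k\,h^{2\beta}+\frac{k\log n}{n\phi(h)}\Bigr)=\oP(1).
\]
For large $n$, $v_nR_n\le C\sqrt k(h^\beta+\delta_n^2)=\oP(1)$ and $v_n^2/\ell\le k/\ell\to0$. Apply Theorem~\ref{thm:main}(ii). \qed

\subsection*{Proof of Corollary~\ref{cor:cover}}
Since $\widehat a\,\widehat q=a_*u\,\widehat yD_n^{\widehat\gamma}$, the $t$th term of $\pi_n$ equals $p_t(w(\widehat yD_n^{\widehat\gamma}))$. Under \eqref{hillcond}, $\mathfrak r=\oP(k^{-1/2})$. So \eqref{comp} and \eqref{yhat} give
\[
\pi_n=\frac kn\bigl(\widehat yD_n^{\widehat\gamma}\bigr)^{-\kappa}\{1+\OP(k^{-1/2})\}=(1-\tau_n)\,D_n^{-(\widehat\gamma-\gamma)/\gamma}\{1+\OP(k^{-1/2})\}.
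\]
Take logarithms and apply Theorem~\ref{thm:hill}. \qed

\subsection*{Proof of Theorem~\ref{thm:iff}}
The implication (b)$\Rightarrow$(a) is trivial.

\emph{Proof of (c)$\Rightarrow$(b) and of \eqref{rate}.} Use the tuning of Section~\ref{sec:choice} and take any sequence $\vartheta_n\in\Sigma$. Since $\phi>0$, we have $r_n\to0$. By construction, $\omega_m+\omega_\sigma+\ell^{-1/2}=\mathcal O(r_n)$, and Chebyshev's inequality gives $\PP(T_\ell\le n)\to1$. Taking $\theta=\vartheta_n(x_i)$ in the cell of $x_i$ shows that $\E\mathcal A_n+M_nJ_n/n\le C\mathfrak d_n^2$. So $\delta_n^2=\OP(\mathfrak d_n^2)$ by Theorem~\ref{thm:filter}, and $R_n=\OP(r_n)$ by Assumption~\ref{A5}(iii). Now \eqref{expansion} gives \eqref{rate}. Under (c), Theorem~\ref{thm:main}(ii) gives (b).

\emph{Proof of (a)$\Rightarrow$(c).} We use Le Cam's two-point method. Fix $\epsilon\in(0,1]$ and put $h_\epsilon=(\epsilon/v_n)^{1/\beta}$. Consider $m=0$ together with
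\[
\sigma^{(0)}=1,\qquad\sigma^{(1)}(x')=1+\bigl(\epsilon/v_n-d(x,x')^\beta\bigr)_+ .
\]
For large $n$ both pairs belong to $\Sigma$, and the targets satisfy $T^{(1)}=(1+\epsilon/v_n)T^{(0)}$. Let $Z\sim\mathcal L$ and $\Xi_n=v_n(\widetilde T/T^{(0)}-1)$. By (a), $\Xi_n$ converges in law to $Z$ under the first model and to $Z+\epsilon$ under the second. Therefore
\[
\E_1\arctan\Xi_n-\E_0\arctan\Xi_n\to\E\{\arctan(Z+\epsilon)-\arctan Z\}\ge c_1\epsilon,
\]
where $c_1=\E[\{1+(|Z|+1)^2\}^{-1}]>0$ does not depend on $\epsilon$.

The left side is at most $\pi$ times the total variation distance between the two laws of the sample. That distance is at most their Hellinger distance, whose square is subadditive over independent observations. By Assumption~\ref{A5}(ii), this square is at most
\[
nI\,\E\{\sigma^{(1)}(X)-1\}^2\le nI\phi(h_\epsilon)\epsilon^2/v_n^2 .
\]
The factor $\epsilon$ cancels, and we get
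\[
\liminf_{n\to\infty}\frac{n\phi(h_\epsilon)}{v_n^2}\ge c_2:=\frac{c_1^2}{\pi^2I}\qquad\text{for every }\epsilon\in(0,1].
\]
Apply this with $\epsilon\chi^{j\beta}$ in place of $\epsilon$, which replaces $h_\epsilon$ by $\chi^jh_\epsilon$. Assumption~\ref{A5}(i) then gives $\liminf n\phi(h_\epsilon)/v_n^2\ge2^jc_2$ for every $j$. Hence $n\phi(h_\epsilon)/v_n^2\to\infty$, and
\[
\limsup_{n\to\infty}v_nr_n\le\limsup_{n\to\infty}\Bigl(v_nh_\epsilon^\beta+\frac{v_n}{\sqrt{n\phi(h_\epsilon)}}\Bigr)=\epsilon .
\]
Since $\epsilon$ is arbitrary, (c) holds. \qed

\end{document}
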